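# The Dilworth Embedding Problem for Matroids on Convex Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faigle and Fujishige asked whether matroids on convex geometries embed into classical matroids, in the sense that their rank functions extend to matroid rank functions on the same ground set. We show that an embedding always exists if the geometry is generated by two linear orders. For three linear orders it may fail to exist, and deciding its existence from the full table of ranks is NEXP-complete. In particular, this problem lies neither in NP nor in coNP. We also determine the convex geometries on which integer-valued locally submodular functions can be extended additively to submodular functions on all subsets. On these geometries an explicit generalization of the Dilworth completion always yields an embedding.

## 1 Introduction

Many models for the greedy algorithm restrict the weight functions by prescribing a family $\mathcal H$ of admissible level sets. The $\mathcal H$-matroids of Faigle and Fujishige [6] give a common framework for them (see also [11]), which includes integral polymatroids [5] and the strict cg-matroids of [7]. When $\mathcal H$ consists of the ideals of a poset, the framework reduces to the classical one. A construction going back to Dilworth (see [3]) extends the rank function to a matroid on the same ground set, and the greedy algorithm becomes a special case of the matroid greedy algorithm [6, Section 6.2]. Berggren, Martin and Samper [1] have studied this extension from the polyhedral side. Edmonds' theorem on intersecting submodular functions [5] gives an extension when the union of any two intersecting members of $\mathcal H$ lies in $\mathcal H$.

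The problem left open in [6] is whether such an embedding exists on every convex geometry. A four-point example shows that it does not. One then wants to know how far the Dilworth completion reaches, and whether the embeddable $\mathcal H$-matroids have a usable characterization. This paper addresses both questions.

We first isolate a *union property* of convex geometries under which an explicit formula embeds every $\mathcal H$-matroid. It covers the two cases above and all geometries generated by two linear orders. It holds exactly when the integer-valued locally submodular functions on $\mathcal H$ admit an additive extension operator (Section 3).

Our main result is that one more linear order changes the situation completely. Three orders on $n$ elements generate only $O(n^3)$ closed sets. Yet it is NEXP-complete to decide from the table of their ranks whether an embedding exists (Theorem 6.1). Hence, without any unproved complexity assumption, there is no good characterization: polynomially checkable certificates exist neither for embeddability nor for its failure.

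The extension of arbitrary partial functions to submodular functions was raised by Seshadhri and Vondrák [14]. Bhaskar and Kumar [2] studied its complexity, also for matroid independence. In our problem the domain cannot be chosen freely, and the data must already form an $\mathcal H$-matroid. Moreover, three linear orders impose a planar arrangement on the constraints (*cf.* Schnyder [12]). The key step is to show that planar rank data can nevertheless prescribe the value of a submodular function at arbitrary sets (Sections 4 and 5). The reduction then starts from a tiling problem, as does Makowski's [9] for conditional independence with bounded cardinalities.

We do not classify the convex geometries on which every $\mathcal H$-matroid has some, not necessarily additive, embedding. That problem remains open here.

## 2 Matroids on Convex Geometries

All sets are finite. We write $S+x$ and $S-x$ for $S\cup\{x\}$ and $S\setminus\{x\}$. The symbol $[\,\cdots]$ around a statement denotes its truth value in $\{0,1\}$.

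### 2.1 Convex Geometries

A *convex geometry* on $E$ is an intersection-closed family $\mathcal H$ of *closed* sets, with $\emptyset,E\in\mathcal H$, in which sets covering each other differ by one element. The closure of $X$ is $\overline X$. An element $x$ of a closed set $H$ is *extreme* in $H$ if $H-x$ is closed.

We use the following facts from [4]. The extreme elements of $\overline X$ belong to $X$, and their closure is $\overline X$. The intersections of initial segments of $k$ linear orders on $E$ form a convex geometry, said to be *generated* by these orders. Every convex geometry arises in this way, and the least possible $k$ is its *convex dimension*. A closed set is then the closure of its $k$ last elements, one for each order. So it has at most $k$ extreme elements.

### 2.2 Rank Functions and Embeddings

A function $r:\mathcal H\to\mathbb R$ is *locally submodular* if

(LS) $\quad r(G\cap H)+r(G\cup H)\le r(G)+r(H)\quad$ whenever $G,H,G\cup H\in\mathcal H$.

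By [6, Lemma 2.1, Theorem 5.1 and Example 5.1], the rank functions of $\mathcal H$-matroids are exactly the locally submodular functions $\rho:\mathcal H\to\mathbb N$ with $\rho(\emptyset)=0$ that increase by $0$ or $1$ along each cover. We identify an $\mathcal H$-matroid with its rank function. A *Dilworth embedding* of $\rho$ is a classical matroid on $E$ whose rank function agrees with $\rho$ on $\mathcal H$ (*cf.* [6, (7)]).

**Example 2.1** *The orders $abdc$, $bcda$ and $cadb$ generate all subsets of $\{a,b,c,d\}$ except $\{a,b,c\}$. Put $\rho(H)=\min(|H|,2)$, except that*
$$\rho(\{a,b\})=\rho(\{a,c\})=1.$$
*Condition* (LS) *could fail only for incomparable $G,H$ with, say, $G=\{a,b\}$. But then $d\in H$, so $\rho(H)\ge\rho(G\cap H)+1$, while $\rho(G\cup H)=\rho(G)+1$. Thus $\rho$ is an $\mathcal H$-matroid. In an embedding, $a$ would be parallel to both $b$ and $c$, although $\rho(\{b,c\})=2$. So no embedding exists.*

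The greedy algorithm gives a lower bound for all extensions.

**Lemma 2.1** *Let $r:\mathcal H\to\mathbb R$ be monotone, and assume that $r(H)$ depends only on $H\cap T$. Let $f$ be a submodular extension of $r$ to $2^E$. Then $f(X)\ge r(H)$ whenever $H\in\mathcal H$ and $H\cap T\subseteq X$.*

*Proof.* Take a maximal chain of closed sets through $H$, and let $b(e)$ be the increase of $r$ when $e$ is added. Then $b\ge0$, and $b$ vanishes outside $T$. Submodularity yields $f(X)\ge r(\emptyset)+b(X)\ge r(\emptyset)+b(H)=r(H)$. ⋄

## 3 The Dilworth Completion

### 3.1 The Union Property

We say that $\mathcal H$ has the *union property* if

(U) whenever two distinct elements $x,y$ are extreme in both $G_1$ and $G_2$, the set $G_1\cup G_2$ is closed and $x,y$ are extreme in it.

**Example 3.1** *The ideals of a poset have property* (U)*. So does every convex geometry in which intersecting closed sets have a closed union, such as the subtrees of a tree. If the convex dimension is at most two, the hypothesis of* (U) *forces $G_1=\overline{\{x,y\}}=G_2$. Hence* (U) *holds in this case too.*

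**Lemma 3.1** *Assume* (U)*, and let $w$ be extreme in $M\in\mathcal H$. Then the closed subsets of $M$ containing $w$ are closed under unions.*

*Proof.* Let $A_1,A_2$ be two such sets, and suppose $q\in\overline{A_1\cup A_2}\setminus(A_1\cup A_2)$. Enlarge $A_i$ to a maximal closed set $A_i'\subseteq M-q$. By maximality, $A'_i+q$ is closed, and both $w$ and $q$ are extreme in it. By (U), $A_1'\cup A_2'$ is closed. It avoids $q$, which is a contradiction. ⋄

For $r:\mathcal H\to\mathbb R$, define $\mu:\mathcal H\to\mathbb R$ by $r(H)=\sum_{G\subseteq H}\mu(G)$. Such sums always run over closed sets $G$. Call the sets $\bar e=\overline{\{e\}}$ *principal*. The only extreme element of $\bar e$ is $e$. Put

$$\hat r(X)=\sum_{e\in X}\mu(\bar e)+\sum_{\substack{G\subseteq X\\ G\text{ not principal}}}\mu(G)\qquad(X\subseteq E).\tag{1}$$

Then $\hat r$ extends $r$, depends linearly on $r$, and is integer-valued if $r$ is.

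**Lemma 3.2** *If $\mathcal H$ has property* (U) *and $r$ is locally submodular, then $\hat r$ is submodular.*

*Proof.* Fix distinct $x,y$. Let $s(W)$ be the sum of $\mu(G)$ over the non-principal closed sets $G$ with $x,y\in G\subseteq W$. For $x,y\in W$ we have
$$s(W)=\hat r(W)-\hat r(W-x)-\hat r(W-y)+\hat r(W-x-y),$$
and otherwise $s(W)=0$. We prove $s(W)\le0$ by induction on $|W|$, assuming $x,y\in W$.

We claim that there are an extreme element $w$ of $\overline W$ and some $q\in\{x,y\}$ with
$$\overline{\{w,x,y\}}=\overline{\{w,q\}}.$$
This is clear if $x$ is extreme in $\overline W$. If the claim failed, $x$ and $y$ would be extreme in $\overline{\{w,x,y\}}$ for every extreme element $w$ of $\overline W$. By (U), the union of these sets would be closed, hence equal to $\overline W$, and $x$ would be extreme in it after all.

Let $\mathcal L$ consist of the closed sets $G$ with $w\in G\subseteq W$. The element $w$ is extreme in all of them, and $\mathcal L$ is union-closed by Lemma 3.1. The difference $s(W)-s(W-w)$ is the sum of $\mu(G)$ over the sets $G\in\mathcal L$ with $q\in G$ and $G\ne\bar w$. It vanishes if $\mathcal L$ is empty.

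Otherwise let $M$ be the largest member of $\mathcal L$. Let $M'$ be the largest member avoiding $q$, or $M'=\bar w$ if $q\in\bar w$. Then
$$s(W)-s(W-w)=\bigl(r(M)-r(M-w)\bigr)-\bigl(r(M')-r(M'-w)\bigr)\le0$$
by (LS), applied to $M'$ and $M-w$. ⋄

**Theorem 3.1** *Assume that $\mathcal H$ has property* (U)*. Let $\rho$ be an $\mathcal H$-matroid, with associated function $\mu$. Then*
$$\tilde\rho(X)=\min_{Y\supseteq X}\Bigl\{\sum_{G\subseteq Y}\mu(G)+|\{e\in Y\mid \bar e\not\subseteq Y\}|\Bigr\}\tag{2}$$
*is the rank function of a Dilworth embedding of $\rho$.*

*Proof.* The expression in braces equals
$$f(Y)=\hat\rho(Y)+\sum_{e\in E}\bigl(1-\mu(\bar e)\bigr)\bigl([e\in Y]-[\bar e\subseteq Y]\bigr).$$
Since $\mu(\bar e)=\rho(\bar e)-\rho(\bar e-e)\le1$, the function $f$ is an integer-valued submodular extension of $\rho$. Its values on singletons are at most $1$, and hence so are all its increments.

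It follows that $\tilde\rho$ is monotone with increments at most $1$. Taking the union and intersection of minimizers shows that it is submodular. Lemma 2.1 with $T=E$ gives $\tilde\rho=\rho$ on $\mathcal H$. ⋄

**Remark.** *For the ideals of a poset,* (2) *reduces to $\min_{H\in\mathcal H}\{\rho(H)+|X\setminus H|\}$, the completion of* [6].

### 3.2 Additive Extensions

An *additive extension operator* assigns to each integer-valued locally submodular function $r$ on $\mathcal H$ a submodular extension $\Phi r$ on $2^E$, such that $\Phi(r+r')=\Phi r+\Phi r'$.

**Theorem 3.2** *A convex geometry admits an additive extension operator if and only if it has property* (U).

*Proof.* Under (U), formula (1) defines such an operator. Conversely, let $\Phi$ be given. We use the submodular functions $u_S(H)=[H\cap S\ne\emptyset]$.

We first show that a set is closed as soon as it contains the closures of its subsets of size at most two. Otherwise there are $d$ and a minimal set $T$ with $d\in\overline T\setminus T$, such that $|T|\ge3$. Choose distinct $b,c\in T$, put $k=|T|-2$, and let
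$$r(H)=\sum_{t\in T-b-c}u_{\{t,b,c\}}(H)-[\,d\notin H\text{ and }\{b,c\}\not\subseteq H\,].$$
The last term violates (LS) by at most $1$. It does so only if $d\notin G\cup H$ and, say, $b\in G\setminus H$ and $c\in H\setminus G$. In that case the closed set $G\cup H$ misses some $t\in T-b-c$, and $u_{\{t,b,c\}}$ has slack $1$. So $r$ is locally submodular.

The function $r$ takes the value $k-1$ on $A_1=\overline{T-b}$, on $A_2=\overline{T-c}$ and on $A_1\cap A_2$. Hence $\Phi r(A_1\cup A_2)\le k-1$. But $r$ is monotone and depends only on $H\cap(T+d)$, and $d\notin\overline{\{b,c\}}$. So Lemma 2.1 gives $\Phi r(A_1\cup A_2)\ge r(\overline{\{b,c\}})=k$, a contradiction.

Suppose now that (U) fails for $x,y,G_1,G_2$. Put $A_i=G_i-x-y$ and $D=A_1\cup A_2$. For some $I\subseteq\{x,y\}$, the set $D\cup I$ is not closed, although $A_1\cup I$ and $A_2\cup I$ are. By the first part, there are $a\in A_1\setminus A_2$, $c\in A_2\setminus A_1$ and $e\in\overline{\{a,c\}}\setminus D$.

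Let $S=\{x,y,e\}$. Every closed set containing $a$ and $c$ meets $S$. Therefore
$$u_{S+a}+u_{S+c}=u_S+u_{S+a+c}\quad\text{on }\mathcal H.\tag{3}$$
Apply $\Phi$ and evaluate at $D$. By Lemma 2.1, each term on the left is at least $1$. Submodularity for $A_1$ and $A_2$ gives $\Phi u_S(D)\le0$.

For $f=\Phi u_{S+a+c}$, submodularity for $A_1+x$ and $A_2+x$ gives $f(D+x)\le1$. Likewise $f(D+y)\le1$. Lemma 2.1 gives $f(D+x+y)\ge1$. Hence $f(D)\le1$, which contradicts (3). ⋄

## 4 Linked Submodular Functions

We now prepare the lower bound. Write $\partial_xf(S)=f(S+x)-f(S)$ for $x\notin S$. A *face* is a family $[A,B]=\{S\mid A\subseteq S\subseteq B\}$.

### 4.1 Linked Systems

Let $Z$ and $Q$ be disjoint non-empty sets, and let $K\ge1$ be an integer. A *linked system* consists of submodular functions $f_\emptyset$ and $f_p$ $(p\in Q)$ from $2^Z$ to $[-K,K]$, with $f_\emptyset(\emptyset)=0$, together with some two-element subsets of $Q$, the *links*. Each link carries one face of $2^Z$. We require

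(L1) $\partial_xf_p(S)\le\partial_xf_\emptyset(S)$ for all $p,x,S$;

(L2) $f_p-f_q$ is constant on the face of each link $\{p,q\}$.

We combine these functions into a single one. With $z=|Z|$, put
$$C_1=2K(1+4z+4z^2),\qquad C_2=2zC_1,\qquad C_3=(2|Q|+1)C_2 .$$
Let $f_{\{p\}}=f_p$. For a link $\{p,q\}$ with face $[A,B]$, fix one end $p$ and set
$$f_{\{p,q\}}(S)=f_p\bigl((S\cap B)\cup A\bigr)-4K\bigl(|S\cap A|+|S\setminus B|\cdot|S|\bigr).\tag{4}$$
For all other $P\subseteq Q$ with $|P|\ge2$, set $f_P(S)=-C_1|S|$. The *combination* of the system is
$$F(S\cup P)=f_P(S)-C_2|P|^2+C_3|S\cup P|\qquad(S\subseteq Z,\ P\subseteq Q).\tag{5}$$

**Lemma 4.1** *$F$ is normalized, monotone and submodular. Its values are bounded by a polynomial in $K$, $|Z|$ and $|Q|$.*

*Proof.* Each $f_P$ is submodular, since $|S\setminus B|\cdot|S|$ is supermodular. This settles the second differences of $F$ in two elements of $Z$.

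For one element of $Z$ and one of $Q$, we need $\partial_xf_{P+p}\le\partial_xf_P$. For $P=\emptyset$ this is (L1). If $P\neq\emptyset$ and $P+p$ is not a link, it holds because all increments of all $f_P$ are at least $-C_1$.

Consider a link $\{p,q\}$ with face $[A,B]$. If $x\in B\setminus A$ and $S\subseteq B$, then by (L2)
$$\partial_xf_{\{p,q\}}(S)=\partial_xf_p(S\cup A)=\partial_xf_q(S\cup A).$$
This is at most $\partial_xf_p(S)$ and at most $\partial_xf_q(S)$. In every other case, adding $x$ raises the bracket multiplying $4K$ in (4) by at least $1$. Then $\partial_xf_{\{p,q\}}(S)\le-2K$, which again suffices.

For two elements of $Q$, the term $-C_2|P|^2$ has second difference $-4zC_1$, while $|f_P|\le zC_1$ for all $P$. Finally, the choice of $C_3$ makes all increments non-negative. The bound is immediate from (5). ⋄

### 4.2 Test Sets

Let $F'$ be any submodular function on $2^{Z\cup Q}$, and put $d=F'-F$. Increments of submodular functions are non-increasing. This gives the following familiar principle, for any $v\in Z\cup Q$ and $A\subseteq B\subseteq (Z\cup Q)-v$.

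(R) If $\partial_vF$ is constant on $[A,B]$ and $d$ vanishes at $A,A+v,B,B+v$, then $d(S+v)=d(S)$ for all $S\in[A,B]$.

The *test sets* of a link $\{p,q\}$ with face $[A,B]$ are the six sets $A\cup P$ and $B\cup P$ with $\emptyset\ne P\subseteq\{p,q\}$. A *loop* is a pair $(p,x)$ such that $f_p$ does not depend on $x$. Its test sets are $\{p\}$, $\{p,x\}$, $Z-x+p$ and $Z+p$.

**Lemma 4.2** *If $d$ vanishes on the test sets of a link $\{p,q\}$, then $d(S+p)=d(S+q)$ for all $S$ in its face. If $d$ vanishes on the test sets of a loop $(p,x)$, then $d(S+p)$ does not depend on $x$ for $S\subseteq Z$.*

*Proof.* On the face $[A,B]$ of the link, $f_{\{p,q\}}$, $f_p$ and $f_q$ differ by constants. So (R) applies to $q$ on $[A+p,B+p]$ and to $p$ on $[A+q,B+q]$. It gives $d(S+p)=d(S+p+q)=d(S+q)$. For a loop, apply (R) to $x$ on $[\{p\},Z-x+p]$. ⋄

## 5 Three Linear Orders

Let $X=\{1,\dots,n\}$, and let $\mathcal S$ be a non-empty family of subsets of $X$. Write $X_i=\{1,\dots,i\}$. Denote by $\mathcal S^+$ the family of all sets
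$$(A\cap X_i)\cup(J\setminus X_i),$$
where $A\in\mathcal S$, $0\le i\le n$, and $J$ is a union of two, possibly empty, intervals of $X$. Then $\mathcal S\subseteq\mathcal S^+$, and $|\mathcal S^+|$ is polynomial in $n$ and $|\mathcal S|$.

**Theorem 5.1** *Let $K\ge1$ be an integer. Let $g:2^X\to[0,K]$ be monotone, submodular, and integer-valued on $\mathcal S^+$. From $\mathcal S$, $K$ and the values of $g$ on $\mathcal S^+$, one can construct three linear orders and an $\mathcal H$-matroid $\rho$ on the geometry they generate, in time polynomial in $n$, $K$ and $|\mathcal S|$, with the following properties.*

(i) *If $\rho$ has a Dilworth embedding, then some integer-valued submodular function on $2^X$ agrees with $g$ on $\mathcal S$.*

(ii) *Let $g^*:2^X\to[0,K]$ be monotone and submodular, agree with $g$ on $\mathcal S^+$, and take values in $\frac1k\mathbb Z$ for an integer $k\ge1$. Then $\rho$ has a monotone submodular extension with values in $\frac1k\mathbb Z$ and increments at most $1$. For $k=1$, this is a Dilworth embedding.*

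The proof occupies the rest of this section.

### 5.1 Reading a Set One Element at a Time

We define a linked system on $Z=X+0$. For $S\subseteq X$, let
$$f_\emptyset(S)=K|S|,\qquad f_\emptyset(S+0)=g(S).$$
For each $A\in\mathcal S$, the set $Q$ contains separate elements $a,p_0,q_1,p_1,\dots,q_n,p_n$. Their functions are
$$\begin{aligned}
f_a(S)&=g(S), & f_a(S+0)&=g(S)-Kn,\\
f_{p_i}(S)&=g\bigl((A\cap X_i)\cup(S\setminus X_i)\bigr), & f_{p_i}(S+0)&=-Kn,
\end{aligned}$$
and $f_{q_i}=f_{p_i}$.

All these functions are bounded by $Kn$ in absolute value. Each is submodular on the sets containing $0$ and on those avoiding $0$, and has non-increasing $\partial_0$. So each is submodular. Condition (L1) holds for $x\in X$ because $0\le\partial_xg\le K$. It holds for $x=0$ because $\partial_0f_p\le-Kn\le\partial_0f_\emptyset$.

For each $A$, we use the following links and loops, where $1\le i\le n$:

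- the link $\{a,p_0\}$, with face $[\emptyset,X]$;
- the link $\{p_{i-1},q_i\}$, with face $[\{i\},Z]$ if $i\in A$ and $[\emptyset,Z-i]$ if $i\notin A$;
- the loop $(q_i,i)$;
- the link $\{q_i,p_i\}$, with face $[\{i\},Z]$.

On each face, the two functions coincide. In (4) we take $q_i$ as the fixed end whenever it occurs. Let $F$ be the combination, defined on the subsets of $V=Z\cup Q$. Formulas (4) and (5) show:

(D) If $T\cap X$ is a union of two intervals, then $F(T)$ is an integer that can be computed in polynomial time from the values of $g$ on $\mathcal S^+$.

Order $V$ linearly so that, for every $A$,
$$0<a<p_0<q_1<1<p_1<q_2<2<\cdots<q_n<n<p_n .$$
For each $A$ in turn, let $P$ run through
$$\{a\},\ \{a,p_0\},\ \{p_0\},\ \{p_0,q_1\},\ \{q_1\},\ \{q_1,p_1\},\ \{p_1\},\ \dots,\ \{p_n\}.$$
List each resulting set $Z\cup P$ several times in succession, once with each of its elements marked. This gives sets $V_1,\dots,V_N$ with marked elements $v_t\in V_t$. Every element of $V$ belongs to $V_t$ for a non-empty interval of indices $t$.

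Call a set *visible* if it is an interval of some $V_t$ in the induced order, or equals some $V_t-v_t$.

**Lemma 5.1** *If a submodular function $F'$ agrees with $F$ on all visible sets, then $F'(A+0)=F(A+0)$ for all $A\in\mathcal S$.*

*Proof.* Let $d=F'-F$. All test sets of the listed links and loops are visible. Indeed, the small ones are intervals of the set $Z\cup P$ with the same part $P$ in $Q$. The large ones are $Z\cup P$ with at most one element removed.

The sets $\{0\},\{a\},\{0,a\}$ and their unions with $X$ are visible as well. Moreover, $\partial_aF$ is constant on $[\{0\},X+0]$, and $\partial_0F$ is constant on $[\{a\},X+a]$. So (R) and Lemma 4.2 give
$$d(A+0)=d(A+0+a)=d(A+a)=d(A+p_0).$$
With $A_i=A\cup X_i$, Lemma 4.2 also gives
$$d(A_{i-1}+p_{i-1})=d(A_{i-1}+q_i)=d(A_i+q_i)=d(A_i+p_i).$$
Hence $d(A+0)=d(X+p_n)$. This is $0$ because $X+p_n$ is visible. ⋄

### 5.2 The Grid

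We next represent all visible sets by closed sets. Take a grid $E_0$ whose $w=2N+|V|$ columns are named, from left to right,
$$N^-,\dots,1^-,\quad\text{the elements of $V$ in their order},\quad 1^+,\dots,N^+ .$$
The middle columns are *central* and the others are *outer*. The rows are grouped into consecutive *levels* $\tau=-N,\dots,N$, each of $w+1$ rows. Every cell receives a subset of $V$ as its label:

- in the central column $v$, the label at level $\tau$ is $\{v\}$ if $\tau\ge1$ and $v\in V_\tau$;
- in the columns $t^-$ and $t^+$, the label at level $\tau$ is $\Lambda_t=\{v\in V_t\mid v<v_t\}$ if $|\tau|\le t$;
- all other labels are empty.

For $\Gamma\subseteq E_0$, let $\lambda(\Gamma)$ be the union of its labels.

Write $(s,y)$ for the cell in the $s$-th column and $y$-th row. Order the cells by increasing values of
$$-y,\qquad y+2s,\qquad y-2s,$$
respectively, breaking ties by increasing $s$. Let $\mathcal H_0$ be the geometry generated by these three orders, and define
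$$r(H)=F(\lambda(H))\qquad(H\in\mathcal H_0).$$
Since $F$ is monotone and submodular, $F\circ\lambda$ is a monotone submodular extension of $r$ to $2^{E_0}$.

**Lemma 5.2** *For $H\in\mathcal H_0$, the set $\lambda(H)\cap X$ is a union of two intervals. Hence $r$ is integer-valued and is determined by the values of $g$ on $\mathcal S^+$.*

*Proof.* The outer cells contribute an initial segment of $X$. For the central cells, it suffices to show that the columns met by $H$ at positive levels are consecutive.

Let $(s_1,y_1),(s_2,y_2)\in H$ lie at positive levels, and let $s_1<s<s_2$. Put $y=y_1$ if $y_1=y_2$, and $y=\min(y_1,y_2)+1$ otherwise. In each of the three orders, $(s,y)$ precedes one of the two given cells. So $(s,y)\in H$, and it lies at a positive level. The last assertion follows from (D). ⋄

**Lemma 5.3** *If $r$ has an integer-valued monotone submodular extension $f$ to $2^{E_0}$, then some integer-valued submodular function $F'$ on $2^V$ agrees with $F$ on all visible sets.*

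*Proof.* The *span* of $\Gamma$ is $\{e\mid f(\Gamma+e)=f(\Gamma)\}$. This defines a closure operator, and a set has the same $f$-value as its span.

Single cells are closed. So is each triangle
$$\Delta(s_1,s_2,y_0)=\{(s,y)\mid y\ge y_0,\ \ y+2s\le y_0+2s_2+1,\ \ y-2s\le y_0-2s_1+1\}.$$
For $s_1\le s_2$, it contains the cells $(s_1,y_0),\dots,(s_2,y_0)$. It is confined to their columns and to the rows $y_0,\dots,y_0+w$. For $s_1=s_2$, it consists of $(s_1,y_0)$ and $(s_1,y_0+1)$, if the latter row exists. It follows that vertically adjacent cells with the same label have the same span. Cells with empty label lie in the span of $\emptyset$.

A *segment* is a set of consecutive cells in the first row of a level. Its triangle stays within that level, so the segment spans the triangle. Hence
$$f(\Gamma)=F(\lambda(\Gamma))\quad\text{for every segment }\Gamma.\tag{6}$$
In particular, nested segments with the same $\lambda$-value have the same span.

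For each $v\in V$, choose a central cell $c_v$ with label $\{v\}$, and define
$$F'(T)=f(\{c_v\mid v\in T\}).$$
Call $\Gamma$ *faithful* if it has the same span as $\{c_v\mid v\in\lambda(\Gamma)\}$. Central cells and cells with empty label are faithful, and so are unions of faithful sets. By (6), $F'$ and $F$ agree on $\lambda(\Gamma)$ for every faithful segment $\Gamma$. This covers all intervals of the sets $V_t$.

It remains to treat $V_t-v_t$. We may assume $\Lambda_t\ne\emptyset$, since otherwise this set is an interval. At level $t$, consider the segment from column $t^-$ to the column just before $v_t$. Its first cell has label $\Lambda_t$. Its remaining cells form a faithful segment with $\lambda$-value $\Lambda_t$. Both parts have the same span as the whole segment. So all cells of column $t^-$ are faithful.

At level $-t$, all cells strictly between the columns $t^-$ and $t^+$ have empty labels. The two end cells of this segment therefore have the same span. So all cells of column $t^+$ are faithful.

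Finally, at level $t$, the segment from the column just after $v_t$ to column $t^+$ is faithful. Its $\lambda$-value is $V_t-v_t$. ⋄

### 5.3 Passing to Unit Increments

*Proof of Theorem 5.1.* Let $M$ be an integer upper bound for $F$ from Lemma 4.1. It depends only on $n$, $K$ and $|\mathcal S|$. Replace each cell by $M$ copies, so that $E=E_0\times\{1,\dots,M\}$. In each of the three orders, list the copies of a cell consecutively, by increasing second coordinate. Let $\mathcal H$ be the geometry generated. Write $\Gamma^M$ for the set of all copies of cells in $\Gamma$. If $\Gamma\in\mathcal H_0$, then $\Gamma^M\in\mathcal H$.

For a normalized monotone submodular function $f:2^{E_0}\to[0,M]$, put
$$f^\sharp(T)=\min_{\Gamma\subseteq E_0}\{f(\Gamma)+|T\setminus\Gamma^M|\}\qquad(T\subseteq E).\tag{7}$$
This is Helgason's expansion [8] (see also [6, Example 6.2]). It is normalized, monotone and submodular, its increments are at most $1$, and $f^\sharp(\Gamma^M)=f(\Gamma)$.

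Let $H\in\mathcal H$. Let $\Gamma_1$ consist of the cells with all copies in $H$, and $\Gamma_2$ of those with some copy in $H$. For $T=H$, the minimum in (7) is attained with $\Gamma_1\subseteq\Gamma\subseteq\Gamma_2$. The set $\Gamma_2$ is an intersection of three initial segments, and each cell of $\Gamma_2\setminus\Gamma_1$ is the last element of one of them. So there are at most eight such sets $\Gamma$, and all belong to $\mathcal H_0$. Thus the restriction of $f^\sharp$ to $\mathcal H$ depends only on the restriction of $f$ to $\mathcal H_0$.

Define $\rho$ as the restriction of $(F\circ\lambda)^\sharp$ to $\mathcal H$. By Lemma 5.2, it is integer-valued and can be computed in polynomial time. It is normalized, locally submodular and unit-increasing. Hence it is an $\mathcal H$-matroid.

For (i), let $\tilde\rho$ be the rank function of an embedding. Then $\Gamma\mapsto\tilde\rho(\Gamma^M)$ is an integer-valued monotone submodular extension of $r$. Lemmas 5.3 and 5.1 yield an integer-valued submodular $F'$ with
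$$F'(A+0)=F(A+0)=g(A)+C_3(|A|+1)\qquad(A\in\mathcal S).$$
So $S\mapsto F'(S+0)-C_3(|S|+1)$ is the required function.

For (ii), construct $F^*$ from $g^*$ with the same constants. By Lemma 5.2, $F^*\circ\lambda$ extends $r$. Hence $(F^*\circ\lambda)^\sharp$ extends $\rho$, and its values lie in $\frac1k\mathbb Z$. ⋄

## 6 The Embedding Problem

### 6.1 Tilings

We use the following NEXP-complete problem (see [10, Chapter 20]). One is given tile types $1,\dots,k$, horizontal and vertical compatibility relations, and an integer $m$ in unary. The question is whether the $2^m\times2^m$ square has a compatible tiling with type $1$ at the origin.

By duplicating that type, we may assume that $k\ge2$ and that the origin must carry type $1$ or type $2$.

Let $Z=Y\cup\{t_1,t_2\}\cup W$ be a disjoint union. The $2m$ elements of $Y$ are the binary digits of the two coordinates, so the subsets of $Y$ are the positions in the square. The set $W$ has twelve linearly ordered elements, and $W_0$ consists of every second one. Put $\kappa(S)=[S\cap W=W_0]$. The purpose of $W$ is to keep the tiling hidden from the sets in $\mathcal S^+$.

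We set up a system of conditions on unknown functions $h:2^Z\to\mathbb R$. Two of the unknowns are named $\mathbf 0$ and $\mathbf 1$. The conditions are of three kinds:

(T1) equations $h(A\cup S)=h'(A'\cup S)$ for all $S\subseteq U$, where $W\subseteq U\subseteq Y\cup W$ and $A,A'\subseteq Z\setminus U$;

(T2) $h(S+t_1)+h(S+t_2)\ge h(S)+h(S+t_1+t_2)$ for every unknown $h$ and all $S\subseteq Y\cup W$;

(T3) $\mathbf 0(W_0)=0$ and $\mathbf 1(W_0)=1$.

A solution is *standard* if all its functions take values in $[0,1]$ and vanish where $\kappa$ vanishes, and if $\mathbf 0=0$ and $\mathbf 1=\kappa$.

**Lemma 6.1** *From a tiling instance one can construct such a system in polynomial time, with the following properties.*

(a) *It has a standard half-integral solution whose values can be computed in polynomial time.*

(b) *If a tiling exists, it has a standard integral solution.*

(c) *If it has an integral solution, a tiling exists.*

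*Proof.* Call $S\mapsto h(A\cup S)$ $(S\subseteq U)$ a *slice* of $h$ over $U$. An inequality $\alpha+\beta\ge\gamma+\delta$ among four slices over the same $U$ can be expressed with one auxiliary unknown $h$. We impose, for all $S\subseteq U$,
$$h(S+t_1)=\alpha(S),\quad h(S+t_2)=\beta(S),\quad h(S)=\gamma(S),\quad h(S+t_1+t_2)=\delta(S).$$
Then (T2) implies the inequality. Conversely, if the inequality holds, we let $h$ ignore the elements of $Y\setminus U$, and (T2) holds for $h$.

The main unknowns are $\mathbf 0,\mathbf 1$ and $u_j,s_j$ for $1\le j\le k$. On the subsets of $Y\cup W$, we require that $\mathbf 0$ and $\mathbf 1$ depend on no element of $Y$, and that
$$s_1=u_1,\qquad s_{j-1}+u_j\ge s_j+\mathbf 0\quad(2\le j\le k),\qquad s_k=\mathbf 1 .$$
On the subsets of $W$, we require $u_1+u_2\ge\mathbf 1+\mathbf 0$.

For every incompatible pair of types $(j,j')$, we require
$$\mathbf 1+\mathbf 0\ge u_j(\xi\cup\cdot\,)+u_{j'}(\xi'\cup\cdot\,)$$
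on the subsets of $W$, for all positions $\xi,\xi'$ adjacent in the relevant direction. This takes only $m$ inequalities among slices. Indeed, adding $1$ to a coordinate changes its final digits from $01^i$ to $10^i$ for some $0\le i<m$, and preserves all other digits.

In the solutions for (a) and (b), the main unknowns ignore $t_1,t_2$, and we take $\mathbf 0=0$ and $\mathbf 1=\kappa$. For (a), take all $u_j$ and $s_1,\dots,s_{k-1}$ equal to $\kappa/2$, and $s_k=\kappa$. For (b), let $u_j$ be $\kappa$ times the indicator of type $j$ in the tiling, and $s_j=u_1+\dots+u_j$.

For (c), evaluate at $\xi\cup W_0$. At every position we get $\sum_ju_j\ge1$. So we can choose a type $j$ with $u_j\ge1$, and at the origin we can choose $j\in\{1,2\}$. The last group of inequalities excludes incompatible neighbours. ⋄

### 6.2 From Tilings to Submodular Functions

Given a standard solution, we construct a linked system on $Z$. Let
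$$\theta(S)=|S|(|S|-1)-2\,[t_1,t_2\in S].$$
The second difference of $\theta$ is $0$ for the pair $t_1,t_2$, and $2$ for every other pair. By (T2), $h-\theta$ is therefore submodular for every function $h$ of the solution. We assign it to an element $p_h\in Q$.

For each equation (T1), write $U=\{y_1,\dots,y_l\}$. Introduce new elements $q_0,\dots,q_l$ and $q'_1,\dots,q'_l$ of $Q$ with
$$f_{q_i}(S)=(h-\theta)\bigl(A\cup(S\cap U)\bigr)+2(|A|-|A'|)\,|S\cap\{y_1,\dots,y_i\}|$$
and $f_{q_i'}=f_{q_i}$. We use the following links and loops:

- the link $\{p_h,q_0\}$ on $[A,A\cup U]$, and the link $\{q_l,p_{h'}\}$ on $[A',A'\cup U]$;
- for $1\le i\le l$, the links $\{q_{i-1},q_i\}$ on $[\emptyset,Z-y_i]$, $\{q_{i-1},q'_i\}$ on $[\{y_i\},Z]$, and $\{q_i',q_i\}$ on $[\emptyset,Z]$;
- the loops $(q_0,x)$ for $x\in Z\setminus U$.

Condition (L2) is immediate except for $\{q_l,p_{h'}\}$. There it follows from (T1) and the identity
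$$\theta(A\cup S)=\theta(A)+\theta(S)+2|A||S|\qquad(S\subseteq U),$$
together with the same identity for $A'$.

Choose a polynomially bounded integer $K_0$ that bounds the absolute values of all these functions for every standard solution. Then $f_\emptyset(S)=2K_0|S|$ satisfies (L1).

We denote the combination of this system by $g$, using the same constants for every standard solution. Its ground set is $X=Z\cup Q$, which we order with $W$ at the end. Let $\mathcal S$ consist of the test sets of all listed links and loops, together with $W_0+p_{\mathbf 0}$ and $W_0+p_{\mathbf 1}$.

**Lemma 6.2** *The values of $g$ on $\mathcal S^+$ are integers, and they are the same for all standard solutions.*

*Proof.* To evaluate $g(T)$, formulas (4) and (5) use at most one value of the solution. It is taken at a set whose part in $W$ differs from $T\cap W$ in at most one element. That value is $0$ unless $T\cap W$ differs from $W_0$ in at most one element. In the latter case, $T\cap W$ has at least five maximal intervals.

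A test set meets $W$ in at most two intervals. So a member $T$ of $\mathcal S^+$ derived from a test set meets $W$ in at most four.

Suppose $T$ is derived from $W_0+p_{\mathbf 0}$ or $W_0+p_{\mathbf 1}$, with index $i$. If $X_i\cap W=\emptyset$, then $T$ meets $W$ in at most two intervals. Otherwise $T\cap Q$ is $\{p_{\mathbf 0}\}$ or $\{p_{\mathbf 1}\}$. Then $g(T)$ uses only $\mathbf 0=0$ or $\mathbf 1=\kappa$. ⋄

**Lemma 6.3** *If an integer-valued submodular function $g'$ agrees with $g$ on $\mathcal S$, then a tiling exists.*

*Proof.* Put $d=g'-g$ and $\tilde h(S)=h(S)+d(S+p_h)$ for $S\subseteq Z$. By (5),
$$\tilde h(S)=g'(S+p_h)+\theta(S)+C_2-C_3(|S|+1).$$
So $\tilde h$ is integer-valued and satisfies (T2). Condition (T3) holds because $d$ vanishes at $W_0+p_{\mathbf 0}$ and $W_0+p_{\mathbf 1}$.

Consider an equation (T1). By Lemma 4.2, the functions $S\mapsto d(S+q_i)$ on $2^Z$ are all equal, and they depend only on $S\cap U$. The two remaining links then give
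$$d\bigl((A\cup S)+p_h\bigr)=d\bigl((A'\cup S)+p_{h'}\bigr)\qquad(S\subseteq U).$$
So the functions $\tilde h$ satisfy (T1), and Lemma 6.1(c) applies. ⋄

### 6.3 Two Orders and Three

**Theorem 6.1** *On a convex geometry generated by two linear orders, every $\mathcal H$-matroid has a Dilworth embedding.*

*Given three linear orders and the table of ranks of an $\mathcal H$-matroid $\rho$ on the geometry they generate, it is* NEXP*-complete to decide whether $\rho$ has a Dilworth embedding. The problem remains* NEXP*-hard for those $\rho$ for which $2\rho$ extends to the rank function of an integral polymatroid on $E$.*

*Proof.* The first assertion follows from Example 3.1 and Theorem 3.1. The decision problem is in NEXP, since one can guess the $2^{|E|}$ values of a rank function and check them.

Given a tiling instance, construct $g$ and $\mathcal S$ from the half-integral solution of Lemma 6.1(a). By Lemma 4.1, $g$ is monotone, submodular and non-negative. It has a polynomial integer bound $K$ that is valid for every standard solution. By Lemma 6.2, Theorem 5.1 applies. It produces three orders and an $\mathcal H$-matroid $\rho$ in polynomial time.

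If $\rho$ has an embedding, then Theorem 5.1(i) and Lemma 6.3 yield a tiling. If a tiling exists, the standard integral solution yields an integer-valued combination $g^*$. It agrees with $g$ on $\mathcal S^+$ by Lemma 6.2. So $\rho$ has an embedding by Theorem 5.1(ii).

In either case, Theorem 5.1(ii) with $g^*=g$ and denominator $2$ shows that $2\rho$ extends to an integral polymatroid. ⋄

**Corollary 6.1** *For convex geometries generated by three linear orders, the existence of a Dilworth embedding is neither in* NP *nor in* coNP.

*Proof.* The nondeterministic time hierarchy [13] gives $\mathrm{NP}\ne\mathrm{NEXP}$, which excludes membership in NP. Membership in coNP would give $\mathrm{NEXP}\subseteq\mathrm{coNP}\subseteq\mathrm{EXP}$. Then NEXP would be closed under complements, and hence again contained in NP. ⋄

**Remark.** *The duality $\rho^*(S)=|S|-\rho(E)+\rho(E\setminus S)$ of* [6, Section 5.3] *commutes with the restriction of rank functions. So Theorem* 6.1 *and Corollary* 6.1 *hold equally for matroids on the complementary antimatroids.*

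## References

[1] J. Berggren, J.L. Martin, J.A. Samper: Unbounded matroids. arXiv:2312.02040.

[2] U. Bhaskar, G. Kumar: Partial function extension with applications to learning and property testing. In: *Proc. ISAAC 2020*, LIPIcs, Article 46. See also arXiv:1812.05821.

[3] P. Crawley, R.P. Dilworth: *Algebraic Theory of Lattices.* Prentice-Hall, Englewood Cliffs, 1973.

[4] P.H. Edelman, R.E. Jamison: The theory of convex geometries. *Geom. Dedicata* **19** (1985), 247–270.

[5] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: *Combinatorial Structures and Their Applications*, R. Guy *et al.* eds., Gordon and Breach, New York, 1970, 69–87.

[6] U. Faigle, S. Fujishige: A general model for matroids and the greedy algorithm. *Math. Programming* **119** (2009), 353–369. Numbering as in RIMS Preprint No. 1590, 2007.

[7] S. Fujishige, G.A. Koshevoy, Y. Sano: Matroids on convex geometries (cg-matroids). *Discrete Math.* **307** (2007), 1936–1950.

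[8] T. Helgason: Aspects of the theory of hypermatroids. In: *Hypergraph Seminar*, Lecture Notes in Math. **411**, Springer, 1974, 191–213.

[9] M. Makowski: On the complexity of the conditional independence implication problem with bounded cardinalities. In: *Proc. MFCS 2024*, LIPIcs **306**, Article 73.

[10] C.H. Papadimitriou: *Computational Complexity.* Addison-Wesley, Reading, 1994.

[11] Y. Sano: On the rank functions of $\mathcal H$-matroids. arXiv:1111.2642.

[12] W. Schnyder: Planar graphs and poset dimension. *Order* **5** (1989), 323–343.

[13] J.I. Seiferas, M.J. Fischer, A.R. Meyer: Separating nondeterministic time complexity classes. *J. ACM* **25** (1978), 146–167.

[14] C. Seshadhri, J. Vondrák: Is submodularity testable? *Algorithmica* **69** (2014), 1–25.
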